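\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\def\I{{\bf I}} \def\W{{\bf W}} \def\V{{\bf V}} \def\bP{{\bf P}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\h{{\bf h}} \def\g{{\bf g}}
\def\e{{\bf e}} \def\w{{\bf w}} \def\bb{{\bf b}} \def\ba{{\bf a}}
\def\bdel{\bm{\delta}}

\title{Why Deeper ReLU Units Die Faster:\\
A Cube Law for Multilayer Error Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trained networks of rectified linear units (ReLUs), the activation probability $\Pr[y>0]$ often lies below 0.5 and falls from the input layer to the output layer. We prove that error backpropagation produces such a profile, and we determine its shape. We consider a network of any depth $D$, with every layer trained by stochastic gradient descent, in the feature-learning limit of large width, input dimension, and number of classes. Over $T$ iterations with step size $\eta\le T^{-1/8}$, the average activation probability of hidden layer $\ell$ equals $(1+\eta^2T)^{-\theta_\ell}$ up to logarithmic factors, where $\theta_\ell=2\cdot3^{\ell-1}/(3^D+1)$. The activation probability of each layer is thus the cube of that of the layer before it. The exponents do not depend on the initial weight variance or on the input mean. A leaky ReLU with any fixed positive slope prevents the decay.
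\end{abstract}

\section{Introduction}

Many neural networks are built from rectified linear units, each of which maps its input vector $\x$ to an output $f(y)$ through
\begin{equation}
y=\w^T\x+b,\qquad f(y)=\max(0,y).
\end{equation}
Error backpropagation changes $\w$ and $b$ only when $y>0$. A unit for which this event has become rare is said to be dying, and leaky ReLUs \cite{Maas} are a common remedy.

Douglas and Yu \cite{DY} measured $\Pr[y>0]$ layer by layer during training. In layers without skip connections it generally ended below 0.5, and in three of their four architectures it decreased with depth. Their analysis concerns one isolated unit, whose slow modes converge at a rate proportional to $\Pr[y>0]$. It takes this probability as given and leaves the dependence on depth unexplained.

Later work has treated units that are dead at initialization \cite{Lu}, the failure of a single biased unit \cite{Vardi}, and one-hidden-layer networks with noisy labels \cite{Cornacchia}. For deep networks, \cite{Li,Shvetsov} show that the expected gradient at initialization lowers positive values of $y$, and \cite{Nakatsuka} studies a similar drift at task switches. The idea closest to ours is due to Dufort-Labb\'e et al.\ \cite{Dufort}, who use simple random-walk models to argue that gradient noise traps units in the inactive region. We know of no earlier result that gives the rate at which each layer of a trained deep network dies, or that proves an ordering by depth.

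We obtain both in two steps. First, we show that a wide network with many classes reduces exactly to a chain of single units, one per layer, each driven by white Gaussian error. This is a special case of the infinite-width theory of feature learning \cite{YangHu,Bordelon}, and we prove the version that we need. Second, we solve the chain over long times. The layers are coupled in both directions: earlier layers set the size of a unit's input, and later layers set the size of its error. The results are as follows.
\begin{enumerate}
\item Up to logarithmic factors, the activation probability of layer $\ell$, averaged over $T$ iterations with step size $\eta\le T^{-1/8}$, is
\begin{equation}\label{eq:theta}
(1+\eta^2T)^{-\theta_\ell},\qquad \theta_\ell=\frac{2\cdot3^{\ell-1}}{3^D+1}.
\end{equation}
For $D=3$ hidden layers, the exponents are $1/14$, $3/14$, and $9/14$.
\item The layer average of $y$ remains zero, so this form of dying needs no downward drift. The mean-square output of every layer grows as a power of time while its units die.
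\item With a leak of slope $\lambda>0$, the activation probability stays above a positive constant that depends only on $\lambda$, at every depth, time, and step size.
\end{enumerate}
Our limit describes the phase of training in which no class has yet been seen twice. One example is the first pass through a data set in which each image defines its own class \cite{Dosovitskiy}. The results do not describe convergence. Nor do they cover the ten-class, batch-normalized networks simulated in \cite{DY}.

\section{Network Model}

The network has inputs in $\mathbb R^L$, $D$ hidden layers of $N$ units, and $M$ output classes. Put $N_0=L$ and $N_\ell=N$ for $\ell\ge1$. To include leaky units, let $f(y)=\max(\lambda y,y)$ with $0\le\lambda<1$. Let $u(y)$ be the indicator of $y>0$, and let $f'(y)=\lambda+(1-\lambda)u(y)$. The ReLU is the case $\lambda=0$.

At iteration $t=0,1,\dots,T$, the network receives an input $\h^0_t=\x_t$ with label $c_t$ and computes
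\begin{align}
\y^\ell_t&=\W^\ell_t\h^{\ell-1}_t+\bb^\ell_t, & \h^\ell_t&=f(\y^\ell_t),\label{eq:fwd}\\
\e_t&={\bf 1}_{c_t}-{\rm softmax}(\V_t\h^D_t/N), & \g^D_t&=\V_t^T\e_t,\\
\bdel^\ell_t&=f'(\y^\ell_t)\odot\g^\ell_t, & \g^{\ell-1}_t&=(\W^\ell_t)^T\bdel^\ell_t,\label{eq:bwd}
\end{align}
where ${\bf 1}_c$ is the $c$th coordinate vector and $\odot$ is the entrywise product. The updates are
\begin{equation}\label{eq:update}
\W^\ell_{t+1}=\W^\ell_t+\frac{\eta}{N_{\ell-1}}\bdel^\ell_t(\h^{\ell-1}_t)^T,\qquad
\bb^\ell_{t+1}=\bb^\ell_t+\eta\bdel^\ell_t,\qquad
\V_{t+1}=\V_t+\eta\,\e_t(\h^D_t)^T.
\end{equation}
This is stochastic gradient descent on the cross-entropy loss, with the maximal update scaling of the layerwise step sizes \cite{YangHu}. The biases start at zero. The entries of $\W^\ell_0$ are $\mathcal N(0,\sigma^2/N_{\ell-1})$ with $\sigma>0$, and those of $\V_0$ are $\mathcal N(0,1)$. They are independent of each other and of the data.

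The pairs $(\x_t,c_t)$ are independent and identically distributed. We take $\x_t\sim\mathcal N(\bm\mu,\I)$, as in \cite{DY}, and the label may depend on the input in any way. Holding $D$, $T$, $\eta$, $\sigma$, and $\lambda$ fixed, we pass to the limit
\begin{equation}\label{eq:limit}
N,L,M\to\infty,\qquad \log M\le N,\qquad \bm\mu^T\bm\mu/L\to m\in[0,\infty),\qquad \max_c\Pr[c_t=c]\to0.
\end{equation}

Our analysis model replaces each layer by one random unit. Layer $\ell\ge1$ has its own probability space. Let $H_\ell$ be its space of square-integrable variables, with inner product $\ip{a}{a'}=E\{aa'\}$ and norm $\|\cdot\|$. Let $H_0$ be a Euclidean space containing vectors $h^0_0,\dots,h^0_T,\tilde h^0$ with squared norms $m+1$ and pairwise inner products $m$. The space of layer $\ell$ carries independent standard normal variables $\gamma^\ell_0,\dots,\gamma^\ell_T$. Independently of these, it carries a centered Gaussian family $\xi^\ell(a)$, linear in $a\in H_{\ell-1}$, with covariance $\sigma^2\ip{a}{a'}$. Put $v_D(t)=1$ and define, in the same order as (\ref{eq:fwd})--(\ref{eq:bwd}),
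\begin{align}
y^\ell_t&=\xi^\ell(h^{\ell-1}_t)+J^\ell h^{\ell-1}_t
+\eta\sum_{s<t}\big(1+\ip{h^{\ell-1}_t}{h^{\ell-1}_s}\big)\delta^\ell_s,
\qquad h^\ell_t=f(y^\ell_t),\label{eq:model}\\
\delta^\ell_t&=\sqrt{v_\ell(t)}\,\gamma^\ell_t\,f'(y^\ell_t),
\qquad v_{\ell-1}(t)=\sigma^2\|\delta^\ell_t\|^2,\label{eq:delta}\\
J^\ell a&=\sigma\sum_{s\le T}\ip{a}{\gamma^{\ell-1}_s}\frac{\delta^\ell_s}{\|\delta^\ell_s\|}\quad(\ell\ge2),
\qquad J^1=0.\label{eq:J}
\end{align}
The last sum in (\ref{eq:model}) is the effect of the unit's own updates. The first two terms are the effect of its initial weights, and $J^\ell$ accounts for the use of the same weights in the backward pass.

In each layer, let $\cF_t$ be generated by the family $\xi$ and by $\gamma_0,\dots,\gamma_{t-1}$. Inductively, $h_t$ is $\cF_t$-measurable. Only the terms $s<t$ therefore contribute to $J^\ell h^{\ell-1}_t$, and the recursion is explicit. The model has two further properties.
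\begin{itemize}
\item[(P1)] Given $\cF_t$, the variable $\delta_t$ is centered Gaussian. Hence the $\delta_t$ are orthogonal, $J^\ell$ has norm at most $\sigma$, and $E\{y^\ell_t\mid\xi^\ell\}=\xi^\ell(h^{\ell-1}_t)$. In particular, $E\{y^\ell_t\}=0$.
\item[(P2)] The vectors $h^\ell_0,\dots,h^\ell_T$ are linearly independent, $y^\ell_t$ has a positive density, and $\|\delta^\ell_t\|>0$. Indeed, if $h^{\ell-1}_t$ is not in the span of its predecessors, then $y^\ell_t$ is a nondegenerate Gaussian given the $\gamma^\ell_s$ and $\xi^\ell(h^{\ell-1}_s)$ with $s<t$. These variables determine every earlier $h^\ell_s$, so the claims follow by induction.
\end{itemize}
We write
\[
p_\ell(t)=\Pr[y^\ell_t>0],\qquad \bar p_\ell=\frac1T\sum_{t<T}p_\ell(t).
\]

\begin{proposition}\label{prop:limit}
In the limit (\ref{eq:limit}), for all $1\le\ell\le D$ and $t\le T$, the fraction of positive entries of $\y^\ell_t$ converges in probability to $p_\ell(t)$. The mean of the entries of $\y^\ell_t$ converges to $0$, and the mean square of the entries of $\h^\ell_t$ converges to $\|h^\ell_t\|^2$.
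\end{proposition}

The proof is in Section~\ref{sec:verify}. Since $\x_t$ has not yet been used for an update, these are also the values on test data.

\section{Statistical Analysis}

We now solve the analysis model. Until Theorem~\ref{thm:leaky}, we take $\lambda=0$.

\begin{theorem}\label{thm:main}
There are constants $C$ and $T_0$, depending only on $D$, $m$, and $\sigma$, such that the following holds for $T\ge T_0$, $0<\eta\le T^{-1/8}$, and $1\le\ell\le D$. With $\theta_\ell$ as in (\ref{eq:theta}),
\begin{equation}\label{eq:main}
(\log T)^{-C}(1+\eta^2T)^{-\theta_\ell}\le\bar p_\ell\le(\log T)^{C}(1+\eta^2T)^{-\theta_\ell}.
\end{equation}
Moreover, for every $t\le T$, we have $p_\ell(t)\ge(\log T)^{-C}(1+\eta^2t)^{-\theta_\ell}$, and $\|h^\ell_t\|^2$ is within a factor $(\log T)^C$ of $(1+\eta^2t)^{(3^\ell-1)/(3^D+1)}$.
\end{theorem}

Thus $\bar p_{\ell+1}$ equals $\bar p_\ell^{\,3}$ up to logarithmic factors. If $\eta=T^{-\beta}$ with $1/8\le\beta<1/2$ and $T$ is large, then
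\[
0.5>\bar p_1>\bar p_2>\cdots>\bar p_D,
\]
and every ratio $\bar p_\ell/\bar p_{\ell+1}$ grows as a power of $T$. By Proposition~\ref{prop:limit}, the same statements hold for the network (\ref{eq:fwd})--(\ref{eq:update}) with probability tending to one in the limit (\ref{eq:limit}).

From here on, $T\ge3$ and $\eta\le1$, and $C$ denotes constants depending only on $D$, $m$, and $\sigma$. We write $A\lesssim B$ for $A\le(\log T)^CB$, and $A\approx B$ when both $A\lesssim B$ and $B\lesssim A$. Put $Q_0(t)=1+m$ and define
\begin{equation}
\tau_\ell(t)=\eta^2\sum_{s<t}v_\ell(s),\qquad
Y^\ell_t=\eta\sum_{s<t}Q_{\ell-1}(s)\,\delta^\ell_s,\qquad
Q_\ell(t)=1+\|Y^\ell_t\|^2.
\end{equation}
Here $\tau_\ell$ is the total error power delivered to layer $\ell$, and $Y^\ell$ is a martingale that will approximate $y^\ell$. From (\ref{eq:delta}) and (P1),
\begin{align}
v_{\ell-1}(t)&=\sigma^2p_\ell(t)\,v_\ell(t),\label{eq:v}\\
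Q_\ell(t+1)-Q_\ell(t)&=\sigma^{-2}Q_{\ell-1}(t)^2\big(\tau_{\ell-1}(t+1)-\tau_{\ell-1}(t)\big).\label{eq:Q}
\end{align}
Hence $v_\ell\le C$ and $Q_\ell\le T^C$, and all $\tau_\ell$ and $Q_\ell$ are nondecreasing. We measure time by
\[
q(t)=Q_1(t)=1+\sigma^{-2}(1+m)^2\tau_0(t),
\]
which satisfies $q(0)=1$ and $q(t+1)\le C_1q(t)$ for a constant $C_1\ge 1$.

An informal calculation shows where the cube comes from. A diffusion that moves faster on the positive half-line spends less time there \cite{KW}. A silent unit does not adapt, so its negative values are of the size $Q_{\ell-1}^{1/2}$ of its input. An active unit diffuses to a height $Q_{\ell-1}\tau_\ell^{1/2}$. Since $E\{y\}=0$, the probability $p_\ell$ should be the ratio of these two sizes. This gives $p_\ell^{-2}\approx Q_{\ell-1}\tau_\ell$ and $Q_\ell\approx Q_{\ell-1}/p_\ell$. Together with $\tau_{\ell+1}\approx\tau_\ell/p_{\ell+1}$ from (\ref{eq:v}), we get $p_{\ell+1}^{-2}\approx p_\ell^{-3}p_{\ell+1}^{-1}$, which is the cube law. The difficulty is that $y^\ell_t$ is neither a Markov chain nor a martingale, because its input is itself being trained.

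To control this memory we need three classical inequalities. They are the Rademacher--Menshov bound, a self-normalized bound obtained by the method of mixtures \cite{dlP}, and a form of Burkholder's weak-type inequality \cite{Burk}. For a sequence $U_s$ in a Hilbert space, let $\cV_t(U)^2$ be the largest value of $\sum_j\|U_{s_{j+1}}-U_{s_j}\|^2$ over $0\le s_0<s_1<\cdots\le t$. Write $\|\cdot\|_j$ for the $L^j$ norm.

\begin{lemma}\label{lem:tools}
(a) For square-integrable $U_0,\dots,U_t$ with $t\le T$, we have $\|\max_{s\le t}|U_s-U_0|\|\lesssim\cV_t(U)$.

(b) For $k\le T$, let $U_k=\sum_{s<k}a_{ks}\gamma_s$, where $a_{ks}$ is $\cF_s$-measurable and $S_k^2=\sum_{s<k}a_{ks}^2\le T^C$. There is a random variable $\Gamma$ such that $|U_k|\le\Gamma(1+S_k)$ for all $k$, and $\|\Gamma A\|_j\lesssim1+\|A\|_j$ for $j=1,2$ and every random variable $0\le A\le T^C$.

(c) In the setting of (b), $E\{S_k\}\lesssim1+E|U_k|$.
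\end{lemma}

\begin{proof}
(a) Each interval $[0,s]$ is a union of dyadic intervals of distinct lengths. For each of the $O(\log T)$ lengths, the largest increment of $U$ over such an interval is at most the root of the sum of the squared increments. That root has norm at most $\cV_t(U)$.

(b) We have $E\exp(zU_k-z^2S_k^2/2)=1$ for every real $z$. Averaging over a standard normal $z$ gives
\[
E\big\{(1+S_k^2)^{-1/2}\exp\big(U_k^2/(2+2S_k^2)\big)\big\}=1.
\]
So $\Gamma=\max_k|U_k|(1+S_k^2)^{-1/2}$ satisfies $E\exp(\Gamma^2/2)\le T^C$. To bound $\|\Gamma A\|_j$, split according to whether $\Gamma$ exceeds a large constant times $\sqrt{\log T}$.

(c) Realize the $\gamma_s$ as unit increments of a Brownian motion. Then $U_k$ is the final value of a continuous martingale with quadratic variation $S_k^2$. Stop this martingale when its modulus reaches $r$, and call the stopped final value $U^*$. We have $|U^*|\le r$, and $E|U^*|\le E|U_k|$ by optional stopping. The stopped quadratic variation has mean $E\{(U^*)^2\}\le rE|U^*|$. Therefore
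\[
\Pr[S_k>r]\le\Pr[|U^*|=r]+r^{-2}E\{(U^*)^2\}\le2E|U_k|/r.
\]
Now integrate over $1\le r\le T^C$.
\end{proof}

The sequence $h^\ell_t$ is too rough for part (a), since every iteration brings a new input. We therefore also follow one fixed test input. Put $\tilde h^0_t=\tilde h^0$. Define $\tilde y^\ell_t$ by (\ref{eq:model}) with $\tilde h^{\ell-1}_t$ in place of $h^{\ell-1}_t$, leaving the terms with index $s<t$ unchanged, and let $\tilde h^\ell_t=f(\tilde y^\ell_t)$. Then
\begin{equation}\label{eq:probe}
\|\tilde h^\ell_t\|=\|h^\ell_t\|,\qquad
\ip{\tilde h^\ell_t}{h^\ell_s}=\ip{h^\ell_t}{h^\ell_s}\ \ (s<t),\qquad
J^{\ell+1}\tilde h^\ell_t=J^{\ell+1}h^\ell_t.
\end{equation}
This is clear for $\ell=0$. If it holds for $\ell-1$, then $\tilde y^\ell_t$ and $y^\ell_t$ have the same joint law with the earlier $y^\ell_s$ and all $\gamma^\ell_s$, which gives it for $\ell$.

The next lemma expresses every layer in terms of $q$. Let $\alpha_\ell=(3^\ell-1)/2$.

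\begin{lemma}\label{lem:induct}
Let $T'\le T$ satisfy $\eta^2q(T')^{\alpha_{D-1}}\le1$. For $t\le T'$, $q=q(t)$, and $0\le\ell\le D$,
\begin{equation}\label{eq:claimA}
Q_\ell(t)\approx\|h^\ell_t\|^2\approx q^{\alpha_\ell},\qquad
1+\tau_\ell(t)\approx q^{\alpha_\ell+1},\qquad
\cV_t(\tilde h^\ell)^2\lesssim q^{\alpha_\ell}.
\end{equation}
For $\ell\ge1$ we also have
\begin{equation}\label{eq:claimB}
\|h^\ell_t-Y^\ell_t\|^2\lesssim q^{\alpha_\ell-1},\qquad p_\ell(t)\gtrsim q^{-3^{\ell-1}}.
\end{equation}
\end{lemma}

\begin{proof}
The case $\ell=0$ holds by definition. Let $\ell\ge1$ and assume the claims for $\ell-1$. Write $\alpha=\alpha_{\ell-1}$, so that $\alpha_\ell=3\alpha+1$ and $3^{\ell-1}=2\alpha+1$. Write $Q=Q_{\ell-1}$, $\tau=\tau_{\ell-1}$, $x_t=h^{\ell-1}_t$, and $\tilde x_t=\tilde h^{\ell-1}_t$, and omit the superscript $\ell$.

\emph{Step 1: the size of $Q_\ell$.} By (\ref{eq:Q}), $Q_\ell(t)\le1+\sigma^{-2}Q(t)^2\tau(t)\lesssim q^{3\alpha+1}$. For the converse, choose $1\le\Lambda\lesssim1$ such that $1+\tau$ is within a factor $\Lambda$ of $q^{\alpha+1}$ at all times up to $T'$. If $q(t)\le2C_1\Lambda^2$, it suffices that $Q_\ell\ge1$. Otherwise, let $s$ be the first time at which $q(s)\ge q(t)/(2C_1\Lambda^2)$. Then $q(s)\le q(t)/(2\Lambda^2)$, so $1+\tau(s)\le(1+\tau(t))/2$. Hence
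\[
Q_\ell(t)\ge\sigma^{-2}Q(s)^2\big(\tau(t)-\tau(s)\big)\gtrsim q^{3\alpha+1}.
\]

\emph{Step 2: the deviation from a martingale.} By (\ref{eq:model}), $y_t=Y_t+\epsilon_t$, where
\[
\epsilon_t=\xi(x_t)+Jx_t+R_t,\qquad
R_t=\eta\sum_{s<t}\kappa(t,s)\delta_s,\qquad
\kappa(t,s)=1+\ip{x_t}{x_s}-Q(s).
\]
Let $Z_t=\max_{s\le t}|\epsilon_s|+\max_{s<t}|Y_{s+1}-Y_s|$. The martingale starts at $0$ and moves at time $s$ only if $y_s>0$, that is, only if $Y_s>-\epsilon_s$. Considering its last move, and using that $f$ is 1-Lipschitz, we get
\begin{equation}\label{eq:floor}
Y_t\ge-Z_t,\qquad |h_t-Y_t|\le2Z_t.
\end{equation}

We bound the four parts of $Z_t$. The usual bound on Gaussian maxima gives $\|\max_{s\le t}|\xi(x_s)|\|\lesssim q^{\alpha/2}$. It also shows that the largest step of $Y$ has norm $\lesssim\eta q^\alpha\le q^{\alpha/2}$, by the hypothesis on $T'$. Next, $Jx_s=J\tilde x_s$ and $Jx_0=0$, so Lemma~\ref{lem:tools}(a) gives
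\[
\big\|\max_{s\le t}|Jx_s|\big\|\lesssim\sigma\cV_t(\tilde x)\lesssim q^{\alpha/2}.
\]
For $\ell=1$, we have $R_t=0$. For $\ell\ge2$, put $X_t=Y^{\ell-1}_t$. The martingale property gives $\ip{X_t}{x_s}=\ip{X_s}{x_s}$ for $s<t$. Thus
\[
\kappa(t,s)=\ip{x_t-X_t}{x_s}+\ip{X_s}{x_s-X_s}.
\]
Since $\alpha\ge1$ in this case, the inductive hypothesis yields $|\kappa(k,s)|\lesssim q(t)^{(\alpha-1)/2}q(s)^{\alpha/2}$ for $s<k\le t$. Define
\[
G_t^2=\eta^2\sum_{s<t}q(s)^\alpha v_\ell(s)u(y_s).
\]
Lemma~\ref{lem:tools}(b) gives $\max_{k\le t}|R_k|\lesssim\Gamma(1+q^{(\alpha-1)/2}G_t)$. Adding the four parts, we obtain for every $\ell\ge1$
\begin{equation}\label{eq:Z}
\|Z_t\|_j\lesssim q^{\alpha/2}+q^{(\alpha-1)/2}\|G_t\|_j,\qquad j=1,2.
\end{equation}
By (\ref{eq:v}), $\|G_t\|^2\le\sigma^{-2}q^\alpha\tau(t)\lesssim q^{2\alpha+1}$. So (\ref{eq:floor}) and (\ref{eq:Z}) give $\|h_t-Y_t\|^2\lesssim q^{3\alpha}$, the first claim in (\ref{eq:claimB}).

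\emph{Step 3: the lower bound on $p_\ell$.} By (P1) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|h_t\|\ge E\{h_t\}\ge E\{f(\xi(x_t))\}=\frac{\sigma\|x_t\|}{\sqrt{2\pi}}\gtrsim q^{\alpha/2}.
\end{equation}
Steps 1 and 2 give $\|h_t\|^2\lesssim q^{3\alpha+1}$. They give the reverse bound once $q$ exceeds a suitable power of $\log T$, and for smaller $q$ it follows from (\ref{eq:jensen}). By the Cauchy--Schwarz inequality,
\[
p_\ell(t)\ge(E\{h_t\})^2/\|h_t\|^2\gtrsim q^{-(2\alpha+1)}.
\]
Using this in (\ref{eq:v}) and summing over time gives $\tau_\ell(t)\lesssim q^{2\alpha+1}\tau(t)\lesssim q^{3\alpha+2}$.

\emph{Step 4: the lower bound on $\tau_\ell$.} Let
\[
S_t^2=\eta^2\sum_{s<t}Q(s)^2v_\ell(s)u(y_s),\qquad
B=\max_{t\le T'}q(t)^{-\alpha/2}E\{S_t\}.
\]
Note that $E\{S_t^2\}=Q_\ell(t)-1$. We claim that $B\lesssim1$.

Group the times $s<t$ by the integer $i$ with $2^i\le q(s)<2^{i+1}$. There are $O(\log T)$ groups. Let $t_i\le t$ be one more than the last time in group $i$, so that $q(t_i)\le C_12^{i+1}$. Within the group, $q(s)^\alpha\lesssim2^{-i\alpha}Q(s)^2$. Hence $G_t\lesssim\sum_i2^{-i\alpha/2}S_{t_i}$, and $E\{G_t\}\lesssim B$.

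Since $E\{Y_t\}=0$, the first bound in (\ref{eq:floor}) gives $E|Y_t|\le2E\{Z_t\}$. By Lemma~\ref{lem:tools}(c) and (\ref{eq:Z}), there is a factor $\Lambda'\lesssim1$ such that
\[
q^{-\alpha/2}E\{S_t\}\le\Lambda'\big(1+q^{-1/2}B\big)\qquad(t\le T').
\]
If $q\ge(2\Lambda')^2$, the right side is at most $\Lambda'+B/2$. If $q<(2\Lambda')^2$, then $E\{S_t\}\le Q_\ell(t)^{1/2}\lesssim1$ by Step 1. Maximizing over $t$ proves the claim.

We always have $S_t\le Q(t)\tau_\ell(t)^{1/2}$. Therefore
\[
q^{3\alpha+1}\lesssim1+E\{S_t^2\}\le1+Q(t)\tau_\ell(t)^{1/2}E\{S_t\}\lesssim q^{3\alpha/2}\big(1+\tau_\ell(t)\big)^{1/2}.
\]
This gives $1+\tau_\ell(t)\gtrsim q^{3\alpha+2}$, matching Step 3.

\emph{Step 5: the variation on the test input.} For $s<s'\le t$, put $\Delta=\tilde x_{s'}-\tilde x_s$. Then
\[
\tilde y_{s'}-\tilde y_s=\xi(\Delta)+J\Delta+\eta\sum_{r<s}\ip{\Delta}{x_r}\delta_r
+\eta\sum_{s\le r<s'}\big(1+\ip{\tilde x_{s'}}{x_r}\big)\delta_r.
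\]
By (\ref{eq:probe}) and the orthogonality of the $\delta_r$,
\[
\|\tilde h_{s'}-\tilde h_s\|^2\lesssim\|\Delta\|^2\big(1+q^\alpha\tau(t)\big)+q^{2\alpha}\big(\tau(s')-\tau(s)\big).
\]
Summing over any partition gives $\cV_t(\tilde h)^2\lesssim q^\alpha q^{2\alpha+1}+q^{2\alpha}q^{\alpha+1}\lesssim q^{3\alpha+1}$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=\alpha_{D-1}$, and let $T'$ be the largest $t\le T$ with $\eta^2q(t)^a\le1$. The time $t=0$ qualifies. Since $\tau_D(t)=\eta^2t$ and $T\le\eta^{-8}$, Lemma~\ref{lem:induct} gives $q(T')^{3a+2}\lesssim1+\eta^2T\le2\eta^{-6}$. If $T'<T$, then
\[
1<\eta^2q(T'+1)^a\lesssim\eta^{4/(3a+2)}\le T^{-1/(6a+4)},
\]
which is impossible for large $T$. So $T'=T$ for $T\ge T_0$, and Lemma~\ref{lem:induct} with $\ell=D$ gives
\[
q(t)\approx(1+\eta^2t)^{2/(3^D+1)}\qquad(t\le T).
\]
Substitution in (\ref{eq:claimA}) and (\ref{eq:claimB}) proves the statements for fixed $t$, and hence the lower bound in (\ref{eq:main}).

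The upper bound is trivial if $\eta^2T<1$, so let $\eta^2T\ge1$ and write $q=q(T)$. For all $t\le T$,
\[
v_\ell(t)=\prod_{k=\ell+1}^D\sigma^2p_k(t)\gtrsim q^{-(\alpha_D-\alpha_\ell)}.
\]
Summing (\ref{eq:v}) over $t<T$ then gives
\[
\eta^2T\,\bar p_\ell\lesssim q^{\alpha_D-\alpha_\ell}\,\tau_{\ell-1}(T)
\lesssim q^{\alpha_D+1}q^{-3^{\ell-1}}\approx(1+\eta^2T)^{1-\theta_\ell}.
\]
Division by $\eta^2T$ finishes the proof.
\end{proof}

The proof also shows how the slowdown found in \cite{DY} compounds in a network. By (\ref{eq:v}), the power of the gated error in layer $\ell$ is $\sigma^{2(D-\ell)}p_\ell p_{\ell+1}\cdots p_D$. The adaptation of a unit is thus reduced by its own activation probability and by that of every later layer.

No layer dies while $\eta^2T$ is small. To see this, suppose that $\eta^2T\le1$. By induction on $\ell$, the norm $\|h^\ell_t\|$ lies between two positive constants and $\|y^\ell_t-\xi^\ell(h^{\ell-1}_t)\|\le C\eta\sqrt T$. Indeed, the last sum in (\ref{eq:model}) has norm at most $C\eta\sqrt T$. So does the term in $J^\ell$, because $J^\ell$ annihilates every function of $\xi^{\ell-1}$. The lower bound on $\|h^\ell_t\|$ is Jensen's inequality, as in (\ref{eq:jensen}). Comparing the signs of $y^\ell_t$ and $\xi^\ell(h^{\ell-1}_t)$ gives $|p_\ell(t)-0.5|\le C(r+\eta^2T/r^2)$ for every $r>0$, and so $|p_\ell(t)-0.5|\le C(\eta^2T)^{1/3}$. The step size $\eta=T^{-1/2}$ therefore marks the onset of dying.

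We turn last to leaky units. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{theorem}\label{thm:leaky}
Let $0<\lambda<1$. For every depth, step size, layer, and iteration,
\[
\Phi\big(-\sqrt{2\log(1/\lambda)}\big)\le p_\ell(t)\le\Phi\big(\sqrt{2\log(1/\lambda)}\big).
\]
\end{theorem}

\begin{proof}
By (\ref{eq:model}), $y_t=\xi(h^{\ell-1}_t)+\sum_{s<t}a_sf'(y_s)\gamma_s$ with deterministic coefficients $a_s$. Let $\nu^2=\|\xi(h^{\ell-1}_t)\|^2+\sum_sa_s^2>0$, and let $z$ be standard normal. Given $\cF_s$, term $s$ of the sum is centered Gaussian with standard deviation between $\lambda|a_s|$ and $|a_s|$. Replace the terms by independent Gaussians, from the last to the first. Since Gaussian smoothing preserves convexity, every convex Lipschitz function $\psi$ satisfies
\[
E\{\psi(\lambda\nu z)\}\le E\{\psi(y_t)\}\le E\{\psi(\nu z)\}.
\]
By (P2), we can choose $r$ with $\Phi(-r)=p_\ell(t)$. Write $y_+=\max(0,y)$. From $y_+\le(y-r\nu)_++r\nu\,u(y)$ we obtain
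\[
\lambda\nu\phi(0)\le E\{(y_t)_+\}\le\nu E\{(z-r)_+\}+r\nu\Phi(-r)=\nu\phi(r).
\]
Hence $r^2\le2\log(1/\lambda)$.
\end{proof}

\section{Model Verification}\label{sec:verify}

It remains to prove Proposition~\ref{prop:limit}, which connects the analysis model to the original algorithm. For vectors in $\mathbb R^N$, write $\ip{\ba}{\ba'}=\ba^T\ba'/N$, with norm $\|\cdot\|$. Write $\ba\cong\ba'$ if $\|\ba-\ba'\|\to0$ in probability. We condition on the data. By (\ref{eq:limit}), the labels $c_0,\dots,c_T$ are distinct with probability tending to one, and $\x_s^T\x_t/L\to\ip{h^0_s}{h^0_t}$ in probability.

On an enlarged probability space, we construct $N$ independent copies of each layer of the model. For a model variable $a$, let $[a]\in\mathbb R^N$ be the vector of its copies. We prove by induction, in the order in which the algorithm computes these vectors, that
\begin{equation}\label{eq:couple}
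\W^\ell_0\h^{\ell-1}_t\cong\big[\xi^\ell(h^{\ell-1}_t)+J^\ell h^{\ell-1}_t\big],\qquad
\g^\ell_t\cong\sqrt{v_\ell(t)}\,[\gamma^\ell_t].
\end{equation}

We first record what (\ref{eq:couple}) implies at each stage. Summing the updates gives
\[
\y^\ell_t=\W^\ell_0\h^{\ell-1}_t+\eta\sum_{s<t}\Big(1+\frac{(\h^{\ell-1}_s)^T\h^{\ell-1}_t}{N_{\ell-1}}\Big)\bdel^\ell_s.
\]
Hence $\y^\ell_t\cong[y^\ell_t]$ and $\h^\ell_t\cong[h^\ell_t]$. Since $y^\ell_t$ has no atom at zero, the fraction of entries in which $\y^\ell_t$ and $[y^\ell_t]$ differ in sign tends to zero. The fourth moment of $\gamma^\ell_t$ is finite, so the Cauchy--Schwarz inequality gives $\bdel^\ell_t\cong[\delta^\ell_t]$. By the law of large numbers, the inner products of all these vectors converge to their model values. In particular, (\ref{eq:couple}) implies the proposition.

\emph{Input layer.} The entries of $(\W^1_0\x_t)_{t\le T}$ are independent across units and Gaussian, with covariance $\sigma^2\x_s^T\x_t/L$. Replacing the square root of this covariance matrix by its limit defines the copies $[\xi^1(h^0_t)]$ and proves the first relation in (\ref{eq:couple}) for $\ell=1$.

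\emph{Output layer.} All bounds here hold in probability. Since $\log M\le N$, every row of $\V_0$ has Euclidean length $O(\sqrt N)$. The logits
\[
\V_0\h^D_t/N+\eta\sum_{s<t}\ip{\h^D_s}{\h^D_t}\e_s
\]
are therefore uniformly $O(1)$, and the softmax vector $\bm\pi_t$ has entries $O(1/M)$. The operator norm of $\V_0$ is $O(\sqrt N+\sqrt M)$, so $\V_0^T\bm\pi_t\cong{\bf 0}$. Distinct labels also give $\e_s^T\e_t=O(1/M)$ for $s<t$. Thus
\[
\g^D_t=\V_0^T\e_t+\eta\sum_{s<t}(\e_s^T\e_t)\h^D_s\cong\V_0^T{\bf 1}_{c_t}.
\]
We take this row of $\V_0$ as $[\gamma^D_t]$. Distinct labels select independent rows.

\emph{Hidden layers.} Let $\W=\W^\ell_0$ with $\ell\ge2$, and write $\h_s=\h^{\ell-1}_s$ and $\bdel_s=\bdel^\ell_s$. The algorithm uses $\W$ only through the products $\W\h_s$ and $\W^T\bdel_s$. Each vector multiplied is a function of earlier products and of variables independent of $\W$. Let $\bP$ and $\bP'$ project onto the spans of the vectors $\h_s$ and $\bdel_s$ multiplied so far. We use the Gaussian conditioning rule of \cite{Bolt,BM}: given the past, $(\I-\bP')\W(\I-\bP)$ has the same law as if $\W$ were drawn afresh. Here the past includes the data, $\V_0$, and $\W^1_0$. By (P2), the Gram matrices defining $\bP$ and $\bP'$ have invertible limits.

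For a forward product, let $\h^\perp=(\I-\bP)\h_t$, and let $h^\perp$ be the component of $h^{\ell-1}_t$ orthogonal to its predecessors. Decompose
\[
\W\h_t=\W\bP\h_t+\bP'\W\h^\perp+(\I-\bP')\W\h^\perp.
\]
The first term is a combination of earlier products with convergent coefficients. By induction, it is $\cong[(\xi^\ell+J^\ell)(h^{\ell-1}_t-h^\perp)]$. The vectors $\bdel_s$ are asymptotically orthogonal, and $\W^T\bdel_s\cong\sigma\|\delta^\ell_s\|[\gamma^{\ell-1}_s]$ by the backward step below at earlier times. So the second term is
\[
\cong\sum_{s<t}\frac{\ip{\W^T\bdel_s}{\h^\perp}}{\|\bdel_s\|^2}\bdel_s\cong[J^\ell h^\perp].
\]
The third term can be written as $\sigma\|\h^\perp\|(\I-\bP')\bm\zeta$, where $\bm\zeta$ is a standard normal vector independent of the past. Since $\bP'$ has bounded rank, this is $\cong\sigma\|h^\perp\|\bm\zeta$, which we take as $[\xi^\ell(h^\perp)]$. The three terms add up to the first relation in (\ref{eq:couple}).

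For a backward product, $\bP$ now includes $\h_t$. By (P1), $\ip{\bdel_s}{\bdel_t}\to0$ for $s<t$. Hence
\[
\g^{\ell-1}_t=\W^T\bdel_t+\eta\sum_{s<t}\ip{\bdel_s}{\bdel_t}\h_s\cong\W^T\bdel_t,
\]
and $\bdel^\perp=(\I-\bP')\bdel_t\cong\bdel_t$. The operator norm of $\W$ is bounded in probability, so $\W^T\bdel_t\cong\W^T\bdel^\perp$. For $s\le t$, the model value of $\W\h_s$ is $\cF_t$-measurable, so $\ip{\bdel^\perp}{\W\h_s}\to0$ by (P1). This means that $\bP\W^T\bdel^\perp\cong{\bf 0}$. The conditioning rule then gives
\[
\g^{\ell-1}_t\cong\W^T\bdel_t\cong(\I-\bP)\W^T\bdel^\perp\cong\sigma\|\delta^\ell_t\|\,\bm\zeta',
\]
where $\bm\zeta'$ is standard normal and independent of the past. Taking $[\gamma^{\ell-1}_t]=\bm\zeta'$ proves the second relation in (\ref{eq:couple}).

Each new vector $\bm\zeta$ or $\bm\zeta'$ is independent of everything before it, including $\V_0$ and $\W^1_0$. The copies therefore have the required joint law, and the proof is complete. \qed

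\section{Conclusions}

We have shown that error backpropagation drives the activation probability of every hidden layer toward zero in a wide ReLU network with many classes. Up to logarithmic factors, each layer's activation probability is the cube of the preceding one. The cause is error that has zero mean but acts only on active units, and any fixed leak stops the decay. Our limit theorem gives no rate in the network dimensions. Step sizes above $T^{-1/8}$, repeated labels, normalization, and skip connections remain open.

\end{document}
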